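# How Many Nuisance Parameters Does Possibly Misspecified GMM Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Misspecification-robust scores for over-identified GMM are built by embedding the estimator in a just-identified system and orthogonalizing that system. With $d$ moments and $p$ parameters, the construction of Kang (2026) adds a number of nuisance parameters of order $d^2$. We determine how many are necessary. In the linear instrumental variables model with one regressor and an unrestricted first stage, consider any smooth just-identified system that recovers the coefficient under correct specification. Whatever it estimates under misspecification, it has at least $d$ nuisance parameters unless $d$ is 2, 4 or 8. In exactly these three cases, one parameter per over-identifying restriction suffices, and identity-weighted GMM is the real part of a complex, quaternion or octonion Wald ratio. For Neyman orthogonal scores, the minimum over all estimands is $2(d-1)$. In non-linear models satisfying a rank condition, every efficient estimator needs at least $d$ nuisance parameters in a just-identified system and $(p+1)d$ in an orthogonal score, and iterated GMM attains both bounds. We also find both minima for linear GMM with a known weighting matrix, for all $d>p$.

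**Keywords:** GMM, misspecification, Neyman orthogonality, over-identification, elicitation complexity, parallelizable spheres.

**JEL Classification:** C13, C14, C26, C36.

## 1 Introduction

An over-identified generalized method of moments (GMM; Hansen, 1982) estimator has a probability limit even when no parameter value satisfies all the moment conditions. Inference on that limit requires a variance different from the textbook one (Hall and Inoue, 2003; Hansen and Lee, 2021). Kang (2026) extends such inference to double/debiased machine learning (DML; Chernozhukov et al., 2018) in two steps. The first, following Imbens (1997), makes GMM just-identified by treating the Jacobian and the weighting matrix as unknowns. The second turns this system into a Neyman orthogonal score. With $d$ moments and $p$ parameters, the system has $dp+d(d+1)/2$ distinct nuisance parameters, and the closed form of the score has $d$ more.

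However, the model has only $d-p$ over-identifying restrictions, and one might expect one slack parameter per restriction to be enough. One might also expect savings from changing what is estimated under misspecification, since that target is a choice (Andrews, Chen and Tecchio, 2025). Indeed, near a given distribution no nuisance parameter is needed, because $p$ fixed combinations of the moments identify the parameter.

This paper finds the smallest number of nuisance parameters for each of the two steps. Our main result concerns linear instrumental variables (IV) with one regressor and a first stage of unknown direction, and it covers every smooth choice of estimand. One slack parameter per restriction is enough **if and only if the number of instruments is 2, 4 or 8**. For every other $d$, the minimum is $d$. The proof shows that a smaller system would produce a continuous choice of tangent frames on the sphere of first-stage directions.

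We then consider estimated weighting matrices in general moment condition models. Here the lower bounds apply to every estimator that is first-order equivalent to GMM under correct specification. In particular, no efficient estimator can use fewer nuisance parameters than the $d$ Lagrange multipliers of empirical likelihood. Table 1 collects the results. Each entry is both a lower bound and the size of an explicit construction.

**Table 1.** Smallest number of nuisance parameters.

| Target | Just-identified system | Orthogonal score |
|---|---|---|
| Best estimand, linear IV, $p=1$ | $d-1$ if $d\in\{2,4,8\}$, otherwise $d$ | $2d-2$ |
| Known weight, linear IV, $p=1$ | $d-1$ if $d\in\{2,4,8\}$, otherwise $d$ | $2d-2$ if $d\in\{2,4,8\}$, otherwise $2d-1$ |
| Known weight, linear IV, $p\ge2$ | $d$ | $(p+1)(d-1)$ |
| Estimated one-step or iterated weight (Assumption 1) | $d$ | $(p+1)d$ |

We apply the results to Kang's two examples. In the partially linear IV model with five instruments, the dimension of that paper's simulations, the counts fall from 20 and 25 to 5 and 10, and can fall no further. In the local average treatment effects (LATE) model the signs of the first stages are known, and one of Kang's weights then needs no finite-dimensional nuisance parameter.

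Two literatures are closest to this paper. The first constructs estimating equations. Systems with $d$ multipliers are familiar from generalized empirical likelihood (Qin and Lawless, 1994; Imbens, 1997; Newey and Smith, 2004). The same device appears for a quadratic criterion in Sutton et al. (2009), and we do not claim it as new. Argañaraz and Escanciano (2026) study when orthogonal moments exist. Bonhomme, Jochmans, Newey and Weidner (2026) reduce the number of nuisance parameters added by orthogonalization, using scores that depend on several observations. Our scores depend on one observation, as Kang's do. To our knowledge, neither the lower bounds in Table 1 nor the exceptional dimensions have appeared before.

The second literature studies elicitation complexity (Osband, 1985; Lambert, Pennock and Shoham, 2008; Fissler and Ziegel, 2016; Frongillo and Kash, 2021). We take from it the idea of bounding dimension through flat level sets. Bounding the size of a representation by the rank of a second derivative is also an established technique (e.g., Mignon and Ressayre, 2004). In geometry, Ovsienko and Tabachnikov (2013) relate fibrations by pairwise skew affine spaces to vector fields on spheres. The level sets here need not be skew or have equal dimensions, and our main theorem uses a different argument.

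Section 2 gives the definitions and a construction with multipliers. Section 3 states the main results, and Sections 4 and 5 treat the examples. Section 6 concludes. All proofs are in Appendix A.

Throughout, "smooth" means infinitely differentiable and a prime denotes transposition. We write $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$, $u^\perp$ for the orthogonal complement of $u$, and $\partial f(\pi)[\nu]$ for the derivative of $f$ at $\pi$ in the direction $\nu$.

## 2 Just-identified representations and orthogonal scores

Let $m(w,\theta)\in\mathbb R^d$ be a moment function, with $\theta\in\mathbb R^p$ and $d>p$, and let $\zeta(w,\theta)$ be a symmetric $d\times d$ weight function. Both are smooth in $\theta$, and we assume that derivatives and expectations can be interchanged. For a law $P$ of $W$, put

$$\bar m(\theta)=\mathrm E_P[m(W,\theta)],\qquad G(\theta)=\partial_{\theta'}\bar m(\theta),\qquad \Omega(\theta)=\mathrm E_P[\zeta(W,\theta)].$$

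The GMM estimand $\theta_0$ is a root of $Q(\theta)=G(\theta)'\Omega(\theta)^{-1}\bar m(\theta)$. A constant $\zeta$ gives a known weight, a $\zeta$ free of $\theta$ gives one-step GMM, and $\zeta=mm'$ gives iterated GMM.

### 2.1 The size of a representation

Counting parameters requires some regularity, since one real number can encode many. We ask only for smoothness along finite mixtures.

An *affine family* is a family $P_\pi=\sum_{i=1}^n\omega_i(\pi)P_i$, where $\pi$ ranges over an open Euclidean set, the laws $P_i$ have finite support, and the weights are positive, affine in $\pi$ and sum to one. A class $\mathcal P$ of laws is *open* if $\{\pi:P_\pi\in\mathcal P\}$ is open for every affine family. A Euclidean parameter on $\mathcal P$ is *smooth* if it is smooth in $\pi$ on each such set.

**Definition 1 (Size).** Let $\theta(P)\in\mathbb R^p$ be a smooth parameter on an open class $\mathcal P$.

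(a) A *just-identified representation of size $k$* is a smooth parameter $\lambda(P)\in\mathbb R^k$ and a function $h(w,\theta,\lambda)\in\mathbb R^{p+k}$ such that, for every $P\in\mathcal P$, at $(\theta(P),\lambda(P))$,

$$\mathrm E_P[h]=0,\qquad \partial_{(\theta',\lambda')}\mathrm E_P[h]\ \text{ is nonsingular}.$$

(b) An *orthogonal score of size $k$* is a smooth parameter $\eta(P)\in\mathbb R^k$ and a function $\psi(w,\theta,\eta)\in\mathbb R^p$ such that, for every $P\in\mathcal P$, at $(\theta(P),\eta(P))$,

$$\mathrm E_P[\psi]=0,\qquad \partial_{\eta'}\mathrm E_P[\psi]=0,\qquad \partial_{\theta'}\mathrm E_P[\psi]\ \text{ is nonsingular}.$$

The functions $h$ and $\psi$ are smooth in their parameters on an open set containing the true values.

The dependence of $h$ and $\psi$ on $w$ is unrestricted, so they need not be built from $m$ and $\zeta$. The roots need not be unique.

### 2.2 A construction with multipliers

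The Jacobian and the weighting matrix enter Kang's score only through $A_0=\Omega(\theta_0)^{-1}G(\theta_0)$ and $b_0=\Omega(\theta_0)^{-1}\bar m(\theta_0)$. These can serve as the nuisance parameters.

**Proposition 1 (Multiplier form).** *Suppose that $\theta_0$ is a smooth parameter on an open class on which $\Omega(\theta_0)$ is positive definite and $\partial_{\theta'}Q(\theta_0)$ is nonsingular. Then*

$$h(w,\theta,b)=\begin{pmatrix}m-\zeta b\\ (\partial_{\theta'}m)'b\end{pmatrix},\qquad \psi(w,\theta,A,b)=A'(m-\zeta b)+(\partial_{\theta'}m)'b, \tag{1}$$

*with true values $(A_0,b_0)$, are a just-identified representation of size $d$ and an orthogonal score of size $(p+1)d$. Moreover,*

$$\mathrm E_P[\psi(W,\theta_0,A,b)]=-(A-A_0)'\,\Omega(\theta_0)\,(b-b_0). \tag{2}$$

At the true values, $\psi$ equals the robust score in Theorem 1 of Kang (2026), so the asymptotic variance is the same. The remaining question is whether anything smaller than (1) exists.

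## 3 The smallest number of nuisance parameters

### 3.1 Arbitrary estimands

**Example 1 (Linear IV).** Let $W=(Y,D,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$ and $m=Z(Y-D'\theta)$. Write $\rho=\mathrm E_P[ZY]$, $\Pi=\mathrm E_P[ZD']$ and $S=\mathrm E_P[ZZ']$. Let $\mathcal P_{\rm IV}$ be the class of laws with finite second moments, $\operatorname{rank}\Pi=p$ and $S$ positive definite. Such a law is correctly specified if $\rho=\Pi\theta$ for some $\theta$.

In this model, an *estimand* is a smooth parameter on an open subclass of $\mathcal P_{\rm IV}$ that contains all correctly specified laws, and that equals the true $\theta$ at those laws. Its value under misspecification is otherwise arbitrary, and it may be defined only for very small misspecification.

For $d\in\{2,4,8\}$, identify $\mathbb R^d$ with the complex numbers, the quaternions or the octonions. Let $K_1,\dots,K_{d-1}$ be the matrices of left multiplication by the imaginary units. Because the norm is multiplicative, $[u,K_1u,\dots,K_{d-1}u]$ is an orthogonal matrix for every unit vector $u$.

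**Proposition 2 (One slack parameter per restriction).** *In Example 1, let $p=1$ and $d\in\{2,4,8\}$. Then*

$$h(w,\theta,\lambda)=Z(Y-D\theta)-\sum_{j=1}^{d-1}\lambda_jK_jZD \tag{3}$$

*is a just-identified representation of size $d-1$, on all of $\mathcal P_{\rm IV}$, of the identity-weighted GMM estimand $\Pi'\rho/\Pi'\Pi$.*

With two instruments, the solution of (3) is $\theta+\mathrm i\lambda=(\rho_1+\mathrm i\rho_2)/(\Pi_1+\mathrm i\Pi_2)$. The real part of this Wald ratio is the GMM estimand, and the imaginary part vanishes exactly when the over-identifying restriction holds. Our main result shows that no other dimension admits a system of this size.

**Theorem 1 (Minimum over all estimands).** *In Example 1, let $p=1$ and $d\ge2$. Among all estimands:*

*(i) the smallest size of a just-identified representation is $d-1$ if $d\in\{2,4,8\}$, and $d$ otherwise;*

*(ii) the smallest size of an orthogonal score is $2(d-1)$.*

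*Both minima are attained on all of $\mathcal P_{\rm IV}$, the first by identity-weighted GMM.*

Theorem 1 is a global statement. If some $c$ with $c'\Pi>0$ is known, the moment $c'Z(Y-D\theta)$ has size zero in both senses. The whole cost comes from allowing every direction of $\Pi$, as Kang's assumptions for the partially linear IV model do. Selecting the strongest instrument avoids the cost only by giving up smoothness, since under misspecification its estimand jumps at ties.

The idea behind part (i) is as follows. The laws that share a solution $(\theta,\lambda)$ satisfy $1+k$ linear equations. Their solution set must avoid the correctly specified laws with a slightly different coefficient, which include a sphere of first stages. If $k<d$, the Borsuk–Ulam theorem forces one solution set to pass through the centre of that sphere, and by continuity all of them pass through its interior. This yields a basis of $u^\perp$ that varies continuously with the first-stage direction $u$.

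**Remark 1 (What is counted).** Definition 1 makes $\theta$ one of the unknowns, as in Imbens (1997) and Kang (2026). The difference between $d-1$ and $d$ depends on this. If $\theta$ need only be a function of the unknowns, as in Frongillo and Kash (2021), the $d$ equations $\mathrm E_P[(I-uu')ZD+uu'Z(Y-D\theta)]=0$ in the unknown $e^\theta u\in\mathbb R^d\setminus\{0\}$, with $\|u\|=1$, serve for every $d$. The use of one observation also matters: the two-observation moment $D_1Z_1'Z_2(Y_2-D_2\theta)$ has no nuisance parameter.

### 3.2 Estimated weighting matrices

When the weighting matrix is estimated, lower bounds hold even near a single law. We return to general $m$, $\zeta$ and $p$.

**Assumption 1 (Rank condition).** There are a finitely supported law $P^*$ and a value $\theta^*$ such that:

(a) under $P^*$, $\bar m(\theta^*)=0$, $G(\theta^*)$ has rank $p$, and $\Omega(\theta^*)$ is positive definite;

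(b) the constant $1$ and the entries of $m$, $\partial_{\theta'}m$ and $\operatorname{vech}\zeta$, evaluated at $\theta^*$, are linearly independent on the support of $P^*$.

Part (b) says that the moments, the Jacobian and the weighting matrix can vary separately. In Example 1 it holds for both $\zeta=ZZ'$ and $\zeta=mm'$. To see this, take $(Z,V,U)$ uniform on $\{-1,0,1\}^{d+p+1}$, $D_l=Z_l+V_l$ for $l\le p$, and $Y=D'\theta^*+U$. Distinct monomials of degree at most two in each coordinate are linearly independent on this grid.

Call a smooth parameter on an open class containing $P^*$ *first-order equivalent to GMM* if, at every law in the class that satisfies (a), it equals $\theta^*$ and its derivative along affine families is given by the influence function

$$-(G'\Omega^{-1}G)^{-1}G'\Omega^{-1}m(w,\theta^*).$$

**Theorem 2 (Estimated weights).** *Under Assumption 1, for every parameter that is first-order equivalent to GMM, every just-identified representation has size at least $d$ and every orthogonal score has size at least $(p+1)d$. Hence both constructions in Proposition 1 are minimal on any class containing $P^*$.*

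With $\zeta=mm'$, first-order equivalence is efficiency under correct specification. The bounds therefore apply to two-step, iterated and continuously updated GMM, to generalized empirical likelihood, and to any other efficient estimator with a smooth estimand.

The conventional score $A'm$ has $pd$ nuisance parameters. Theorem 2 shows that orthogonality under misspecification, however slight, requires $d$ more.

### 3.3 Known weighting matrices

A known weight violates Assumption 1(b), and smaller constructions become possible.

**Theorem 3 (Known weights).** *In Example 1, consider the GMM estimand with a known positive definite weight, on any open subclass of $\mathcal P_{\rm IV}$ that contains the correctly specified laws.*

*(i) The smallest size of a just-identified representation is $d-1$ if $p=1$ and $d\in\{2,4,8\}$, and $d$ otherwise.*

*(ii) The smallest size of an orthogonal score is $2d-1$ if $p=1$ and $d\notin\{2,4,8\}$, and $(p+1)(d-1)$ otherwise.*

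For $p=1$, GMM with a known weight thus attains the minimum of Theorem 1(i) for every $d$. It attains the minimum of Theorem 1(ii) only in the three exceptional dimensions.

## 4 Partially linear IV with machine learning first steps

Add controls $X$ to Example 1, with $p=1$. The first steps are $\ell_0(X)=\mathrm E_P[Y|X]$, $r_0(X)=\mathrm E_P[D|X]$ and $z_0(X)=\mathrm E_P[Z|X]$. Define $\rho$, $\Pi$ and $S$ from the residuals, so that the two-stage least squares estimand is $\theta_0=\Pi'S^{-1}\rho/\Pi'S^{-1}\Pi$.

Write $\tilde Y=Y-\ell(X)$, $\tilde D=D-r(X)$ and $\tilde Z=Z-z(X)$. Up to sign, the score in (1) becomes

$$\psi=(a'\tilde Z)(\tilde Y-\theta\tilde D)+(b'\tilde Z)(\tilde D-a'\tilde Z), \tag{4}$$

with true values $a_0=S^{-1}\Pi$ and $b_0=S^{-1}(\rho-\Pi\theta_0)$.

**Proposition 3 (Partially linear IV).** *Allow $h$ and $\psi$ in Definition 1 to depend also on $(\ell_0,r_0,z_0)$, and count only their finite-dimensional nuisance parameters. The smallest sizes for $\theta_0$ are $d$ and $2d$. The score (4) attains the second and is also orthogonal to the first steps. For arbitrary estimands, the lower bounds of Theorem 1 continue to hold.*

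Evaluated at the cross-fitted sample analogues of $a_0$ and $b_0$, (4) is the negative of Kang's estimated score, observation by observation. The estimate and the standard error are therefore unchanged, and Theorem 3 of Kang (2026) gives their uniform validity.

## 5 Local average treatment effects with signed first stages

In Kang's LATE model the moment function is $\psi^Y-\theta\psi^D$. Here $\psi^Y$ and $\psi^D$ collect the doubly robust scores for the effects of the $d$ instruments on the outcome and on the treatment, with means $\tau^Y$ and $\tau^D$. Monotonicity and relevance make every $\tau^D_j$ positive. The first stage therefore lies in a known half-space, and Theorem 1 does not apply.

Consider the complier-share weight $\zeta=\operatorname{diag}(\psi^D)$ suggested by Kang. It is a linear function of the Jacobian, so Assumption 1(b) fails as well. With $\mathbf 1$ the vector of ones, $A_0=-\mathbf 1$ for every law, and the two terms of the score in (1) that contain $b$ cancel:

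$$-A_0'\zeta b+(\partial_\theta m)'b=(\psi^D)'b-(\psi^D)'b=0 .$$

The estimand is $\mathbf 1'\tau^Y/\mathbf 1'\tau^D$, and $\mathbf 1'(\psi^Y-\theta\psi^D)$ has size zero in both senses. For this weight the robust and conventional scores coincide even when the LATEs differ. The example shows that neither the unrestricted first stage in Theorem 1 nor the rank condition in Theorem 2 can be dropped.

## 6 Conclusion

The number of nuisance parameters needed for misspecification-robust GMM is linear in the number of moments, and Table 1 gives its exact value. With an estimated weight satisfying the rank condition, the multiplier form cannot be improved by any first-order equivalent estimator. With one regressor and an unrestricted first stage, no choice of estimand reduces the just-identified system to one slack parameter per restriction, except with 2, 4 or 8 instruments.

Two cases remain open. We do not determine the minimum over all estimands when $p\ge2$. For two-step GMM, Theorem 2 gives lower bounds that we have not shown to be attained.

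## Appendix A: Proofs

We use three results from topology.

- **(T1)** (Borsuk, 1933.) If $f:\mathbb S^{d-1}\to\mathbb R^k$ is continuous and $k\le d-1$, then $f(u)=f(-u)$ for some $u$.
- **(T2)** (Bott and Milnor, 1958; Kervaire, 1958.) Let $d\ge2$. If $u^\perp$ has a basis that depends continuously on $u\in\mathbb S^{d-1}$, that is, if the tangent bundle of $\mathbb S^{d-1}$ is trivial, then $d\in\{2,4,8\}$.
- **(T3)** (Kervaire, 1959; see also Massey, 1959.) A smooth embedding of $\mathbb S^n$ in $\mathbb R^{n+j}$ with $2j>n+1$ has a trivial normal bundle.

### A.1 Proofs of Propositions 1 and 2

For Proposition 1, put $A(\theta)=\Omega(\theta)^{-1}G(\theta)$ and $b(\theta)=\Omega(\theta)^{-1}\bar m(\theta)$. The first block of $\mathrm E_P[h]$ vanishes at $b=b(\theta)$, and its derivative in $b$ is the nonsingular matrix $-\Omega(\theta)$. Substituting $b(\theta)$ into the second block gives $Q(\theta)$. Hence $(\theta_0,b_0)$ is a root, and the Jacobian there is nonsingular because its Schur complement is $\partial_{\theta'}Q(\theta_0)$.

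Expanding the product shows that

$$\mathrm E_P[\psi(W,\theta,A,b)]=Q(\theta)-(A-A(\theta))'\,\Omega(\theta)\,(b-b(\theta)).$$

This gives (2). It also shows that, at the true values, the derivative in $(A,b)$ is zero and the derivative in $\theta$ is $\partial_{\theta'}Q(\theta_0)$.

For Proposition 2, $\mathrm E_P[h]=\rho-[\Pi,K_1\Pi,\dots,K_{d-1}\Pi]\,(\theta,\lambda')'$. The matrix in brackets is $\|\Pi\|$ times an orthogonal matrix. So the Jacobian is nonsingular, the root is smooth in $(\rho,\Pi)$, and its first coordinate is $\Pi'\rho/\Pi'\Pi$. ∎

### A.2 Two lemmas

Fix an affine family, let $\mathcal O=\{\pi:P_\pi\in\mathcal P\}$, and write parameters as functions of $\pi$.

**Lemma 1 (Flat level sets).** *For a just-identified representation, let $\gamma=(\theta',\lambda')'$.*

*(a) If $\gamma(\tilde\pi)=\gamma(\pi)$, then $\partial\gamma(\pi)[\tilde\pi-\pi]=0$.*

*(b) If $\partial\gamma(\pi)[\nu]=0$ and the segment from $\pi$ to $\pi+\nu$ lies in $\mathcal O$, then $\gamma$ is constant on that segment.*

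*Proof.* Since the family is affine, $\mathrm E_{P_\pi}[h(W,\gamma)]=c(\gamma)+C(\gamma)\pi$ for smooth $c$ and $C$. Differentiating $c(\gamma(\pi))+C(\gamma(\pi))\pi=0$ gives $C(\gamma(\pi))=-J(\pi)\,\partial\gamma(\pi)$, where $J(\pi)$ is the nonsingular Jacobian in Definition 1(a). Thus $C(\gamma(\pi))$ and $\partial\gamma(\pi)$ have the same kernel. Subtracting the equations at $\tilde\pi$ and $\pi$ proves (a).

In (b), $\gamma(\pi)$ solves the equations at $\pi+t\nu$ for every $t$. The set of $t\in[0,1]$ with $\gamma(\pi+t\nu)=\gamma(\pi)$ is closed and contains $0$. It is also open in $[0,1]$: at any such $t$ the Jacobian is nonsingular, so roots are locally unique by the implicit function theorem, and $\gamma$ is continuous. The set is therefore $[0,1]$. ∎

At a point $\pi\in\mathcal O$, let $\mathcal T=\ker\partial\theta(\pi)$. Let $B$ be the restriction of the $\mathbb R^p$-valued bilinear form $\partial^2\theta(\pi)$ to $\mathcal T\times\mathcal T$, and let $\mathcal K=\{\nu\in\mathcal T:B(\nu,\cdot)=0\}$.

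**Lemma 2 (Rank bounds).**

*(a) A just-identified representation of size $k$ satisfies $2k\ge\operatorname{rank}(x'B)$ for every $x\in\mathbb R^p$.*

*(b) An orthogonal score of size $k$ satisfies $k\ge\dim\mathcal T-\dim\mathcal K$.*

*Proof.* (a) By Lemma 1(b), $B(\nu,\nu)=0$ on $\ker\partial\gamma(\pi)$, which has codimension at most $k$ in $\mathcal T$. A quadratic form that vanishes on such a subspace has rank at most $2k$.

(b) Write $\mathrm E_{P_\pi}[\psi(W,\theta,\eta)]=c(\theta,\eta)+C(\theta,\eta)\pi$. Differentiating the moment condition in $\pi$ and using orthogonality gives

$$C(\theta(\pi),\eta(\pi))=-J(\pi)\,\partial\theta(\pi), \tag{5}$$

where $J$ is now the Jacobian in Definition 1(b). Differentiate (5) in a direction $\nu\in\mathcal T\cap\ker\partial\eta(\pi)$ and apply the result to any $\tilde\nu\in\mathcal T$. This gives $J(\pi)B(\nu,\tilde\nu)=0$. Hence $\mathcal T\cap\ker\partial\eta(\pi)\subset\mathcal K$. ∎

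For Theorems 1 and 3 we use the following affine family. Any $\pi=(\rho,\Pi)$ is attained by taking $Z$ uniform on $\{-1,1\}^d$, $Y=\rho'Z$ and $D=\Pi'Z$. Choose a simplex whose interior contains the closed Euclidean ball of radius $p+2$ about the origin. Attach these laws to its vertices and mix them with barycentric weights. The resulting $P_\pi$ has moments $(\rho,\Pi)=\pi$ and $S=I$.

### A.3 Proof of Theorem 1

For $u\in\mathbb S^{d-1}$, let $\pi_u=(0,u)$. Any estimand satisfies $\theta(0,\Pi)=0$ and $\theta(tu,u)=t$. Hence, for a smooth function $a$,

$$\partial\theta(\pi_u)[(\dot\rho,\dot\Pi)]=a(u)'\dot\rho,\qquad a(u)'u=1. \tag{6}$$

**Part (i).** The upper bounds are Proposition 1 with $\zeta=I$ and Proposition 2. For the lower bound, suppose that some estimand has a representation of size $k\le d-1$. We show that $k=d-1$ and $d\in\{2,4,8\}$.

*Step 1: affine maps with no zero on the sphere.* If $u$ and $v$ are unit vectors with $a(u)'v=0$, then $v\ne-u$ by (6). The union of the segments from $u$ to $v$, over all such pairs, is therefore a compact set that excludes $0$. For $\Pi$ in this set, $(0,\Pi)$ is correctly specified and lies in the open set $\mathcal O$. So there is $\epsilon\in(0,1)$ such that, for all these pairs, the segment from $(0,u)$ to $(\epsilon v,v)$ lies in $\mathcal O$.

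For $v\in\mathbb R^d$, define

$$\Xi_u(v)=\partial\gamma(\pi_u)[(\epsilon v,\,v-u)]=M_uv+\Xi_u(0)\in\mathbb R^{1+k}.$$

The matrix $M_u$ and the vector $\Xi_u(0)$ are continuous in $u$, and the first coordinate of $\Xi_u(v)$ is $\epsilon\,a(u)'v$.

Suppose that $\Xi_u(v)=0$ with $\|v\|=1$. Then $a(u)'v=0$, so Lemma 1(b) gives $\theta(\epsilon v,v)=\theta(0,u)=0$. But $(\epsilon v,v)$ is correctly specified with coefficient $\epsilon$. Hence no $\Xi_u$ has a zero on the unit sphere.

*Step 2: one map vanishes at the centre.* By (T1), $\lambda(\pi_{u_0})=\lambda(\pi_{-u_0})$ for some $u_0$. Since $\theta=0$ at both points, Lemma 1(a) gives $\partial\gamma(\pi_{u_0})[(0,u_0)]=0$. That is, $\Xi_{u_0}(0)=0$.

*Step 3: every $M_u$ is invertible.* Let $\mathcal U$ be the set of $u$ for which $\Xi_u$ has a zero in the open unit ball. It contains $u_0$. For $u\in\mathcal U$, the matrix $M_u$ is injective, since otherwise a line of zeros would cross the unit sphere. Thus $1+k\ge d$, so $k=d-1$ and $M_u$ is invertible on $\mathcal U$.

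The set $\mathcal U$ is open because invertibility persists nearby and the zero $-M_u^{-1}\Xi_u(0)$ varies continuously. It is closed because a limit of zeros lies in the closed ball and, by Step 1, not on its boundary. Since $\mathbb S^{d-1}$ is connected, $\mathcal U=\mathbb S^{d-1}$.

*Step 4: a frame on the sphere.* The first row of $M_u$ is $\epsilon\,a(u)'$. The last $d-1$ columns of $M_u^{-1}$ therefore form a basis of $a(u)^\perp$ that is continuous in $u$. By (6), $u\notin a(u)^\perp$, so their orthogonal projections form a basis of $u^\perp$. Now (T2) gives $d\in\{2,4,8\}$.

**Part (ii), lower bound.** By (6), $\bar a=a/\|a\|$ is homotopic to the identity of $\mathbb S^{d-1}$, and so is onto. By Sard's theorem, its derivative is invertible at some $u$. At $\pi_u$ we have $\mathcal T=a(u)^\perp\times\mathbb R^d$. On the subspace $a(u)^\perp\times u^\perp$,

$$B\big((0,\dot\Pi),(0,\dot\Pi)\big)=0,\qquad B\big((\dot\rho,0),(0,\dot\Pi)\big)=\|a(u)\|\;\dot\rho'\,\partial\bar a(u)[\dot\Pi].$$

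This restriction has a zero diagonal block and invertible off-diagonal blocks, so its rank is $2(d-1)$. Lemma 2(b) gives $k\ge2(d-1)$.

**Part (ii), upper bound.** Let $e_1$ be the first coordinate vector. Take a smooth $\chi:\mathbb S^{d-1}\to[0,1]$ that equals one on an open cap $\mathcal C$ about $e_1$ and is supported in $\{u_1>0\}$. Then $\alpha(u)=\chi(u)e_1+(1-\chi(u))u$ satisfies $\alpha(u)'u>0$ and is constant on $\mathcal C$.

Stereographic projection gives a smooth orthonormal basis of $u^\perp$ for $u\ne e_1$. Multiplying it by a cutoff gives a smooth $d\times(d-1)$ matrix $F(u)$ on the whole sphere, with $F(u)'u=0$ everywhere and with orthonormal columns outside $\mathcal C$.

Put $u_P=\Pi/\|\Pi\|$, define the estimand $\theta(P)=\alpha(u_P)'\rho/\alpha(u_P)'\Pi$, and let $\bar m=\rho-\Pi\theta(P)$. Let $g\in u_P^\perp$ be the gradient on the sphere of $u\mapsto\alpha(u)'\bar m$ at $u_P$. Consider

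$$\psi=\alpha(u)'Z(Y-D\theta)+\xi'F(u)'ZD,$$

with true values $u_P$ and $\xi_P=F(u_P)'g/\|\Pi\|$. Since $g=0$ when $u_P\in\mathcal C$, we always have $\|\Pi\|F(u_P)\xi_P=g$.

At the true values, the mean of $\psi$ is zero. Its derivative in $\xi$ is $F(u_P)'\Pi=0$, and its derivative in $\theta$ is $-\alpha(u_P)'\Pi\ne0$. Differentiating $F(u)'u=0$ shows that its derivative in a tangent direction $\dot u$ is

$$g'\dot u-\|\Pi\|\,\xi_P'F(u_P)'\dot u=0.$$

Finally, $\eta=(e^{\xi_1}u,\xi_2,\dots,\xi_{d-1})$ maps $\mathbb S^{d-1}\times\mathbb R^{d-1}$ diffeomorphically onto an open subset of $\mathbb R^{2d-2}$. ∎

### A.4 Proof of Theorem 2

Let $t(w)$ collect the entries of $m$, $-\partial_{\theta'}m$ and $\operatorname{vech}\zeta$ at $\theta^*$. Let $\pi^*=(0,\Pi^*,S^*)$ and $\Sigma$ be its mean and variance under $P^*$. By Assumption 1(b), $\Sigma$ is nonsingular. For $\pi=(\rho,\Pi,S)$ near $\pi^*$,

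$$dP_\pi=\{1+(\pi-\pi^*)'\Sigma^{-1}(t-\pi^*)\}\,dP^* \tag{7}$$

is an affine family under which $t$ has mean $\pi$.

*Step 1: reduction to a linear problem.* Define

$$\vartheta_\epsilon(\rho,\Pi,S)=\int_0^1\partial_{\rho'}\theta(s\epsilon\rho,\Pi,S)\,\rho\,ds .$$

This is jointly smooth in $(\epsilon,\pi)$ for small $\epsilon$, bounded $\rho$, and $(\Pi,S)$ near $(\Pi^*,S^*)$. For $\epsilon\ne0$ it equals $\{\theta(\epsilon\rho,\Pi,S)-\theta^*\}/\epsilon$. First-order equivalence gives

$$\vartheta_0=(\Pi'S^{-1}\Pi)^{-1}\Pi'S^{-1}\rho .$$

Since $d>p$, we can fix $\pi=(\rho,\Pi,S)$ with $(\Pi,S)=(\Pi^*,S^*)$, $\rho\ne0$ and $\Pi'S^{-1}\rho=0$. The derivative $\partial\vartheta_\epsilon(\pi)$ has rank $p$ for small $\epsilon$, so its kernel has a basis that is continuous in $\epsilon$. In this basis, the two quantities $\operatorname{rank}(x'B)$ and $\dim\mathcal T-\dim\mathcal K$, computed for $\vartheta_\epsilon$, are ranks of matrices that are continuous in $\epsilon$. For small $\epsilon$ they are thus at least their values at $\epsilon=0$.

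For $\epsilon\ne0$ they equal the corresponding quantities for $\theta$ at $(\epsilon\rho,\Pi,S)$, because rescaling does not change ranks. It suffices to compute them for $\vartheta_0$.

*Step 2: the ranks.* Put $A=S^{-1}\Pi$ and $b=S^{-1}\rho\ne0$, so that $A'Sb=0$. For a direction $\nu=(\dot\rho,\dot\Pi,\dot S)$, define

$$r=\dot\rho-\dot Sb,\qquad R=\dot\Pi-\dot SA,\qquad f=A'\dot Sb+A'r+R'b .$$

Along $\pi+s\nu=(\rho_s,\Pi_s,S_s)$ we have $\rho_s=S_sb+sr$ and $\Pi_s=S_sA+sR$. Therefore

$$\Pi_s'S_s^{-1}\rho_s=sf+s^2R'S_s^{-1}r .$$

It follows that $\mathcal T=\{f=0\}$ and that, on $\mathcal T$,

$$B(\nu,\nu)=2(\Pi'S^{-1}\Pi)^{-1}R'S^{-1}r .$$

The variables $(r,R,\dot S)$ are linear coordinates for $\nu$. The map $\dot S\mapsto A'\dot Sb$ takes the symmetric matrices onto $\mathbb R^p$, because $b\ne0$ and $A$ has rank $p$. So every value of $(r,R)$ occurs in $\mathcal T$.

Consequently $x'B$ has rank $2d$ for $x\ne0$, and $\mathcal K=\{\nu\in\mathcal T:r=0,\ R=0\}$ has codimension $(p+1)d$ in $\mathcal T$. Lemma 2 gives both bounds. ∎

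### A.5 Proof of Theorem 3

Replacing $Z$ by $\Omega^{-1/2}Z$, we may assume that $\Omega=I$. Then $\theta=(\Pi'\Pi)^{-1}\Pi'\rho$. By compactness there is $\epsilon>0$ such that $\mathcal O$ contains every $(\rho,\Pi)$ with $\Pi'\Pi=I$ and $\|\rho\|\le\epsilon$. Let

$$\mathcal S=\{(\rho,\Pi):\Pi'\Pi=I,\ \Pi'\rho=0,\ \|\rho\|=\epsilon\}.$$

At each $\pi=(\rho,\Pi)\in\mathcal S$, writing directions as $\nu=(r,R)$,

$$\mathcal T=\{\Pi'r+R'\rho=0\},\qquad B(\nu,\nu)=2R'r. \tag{8}$$

**Part (i).** The upper bounds are Propositions 1 and 2, and for $p=1$ the lower bound is Theorem 1(i). Let $p\ge2$ and suppose that $k\le d-1$.

Fix $\pi\in\mathcal S$, and put $L=\ker\partial\gamma(\pi)$ and $\tilde L=L+\mathbb R\pi$. Lemma 1(b) and (8) give $R'r=0$ on $L$. Since $L\subset\mathcal T$ and $\Pi'\rho=0$, the same holds on $\tilde L$.

Let $U$ be the projection of $\tilde L$ on the coordinate $r$. Its dimension $j$ is at least one because $\rho\in U$. If $(0,R)\in\tilde L$, adding it to an arbitrary element of $\tilde L$ shows that the columns of $R$ are orthogonal to $U$. Hence $\dim\tilde L\le j+p(d-j)$, and

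$$d+p-1\ \ge\ p+k\ \ge\ \operatorname{codim}L\ \ge\ \operatorname{codim}\tilde L\ \ge\ d+(p-1)j .$$

Since $p\ge2$, we get $j=1$ and equality throughout. So at every point of $\mathcal S$, the derivative $\partial\gamma(\pi)$ is onto and

$$L=\{(r,R):r\in\mathbb R\rho,\ R'\rho=0\}.$$

Now let $\pi$ maximize $\lambda_1$ on the compact set $\mathcal S$. This set is invariant under rotations of $\mathbb R^d$, so $\partial\lambda_1(\pi)$ vanishes on $(K\rho,K\Pi)$ for every skew-symmetric $K$. It also vanishes on $L$.

These directions span $\mathcal T$. Indeed, given $(r,R)\in\mathcal T$, choose a skew-symmetric $K$ with $r-K\rho\in\mathbb R\rho$. The difference $(r-K\rho,R-K\Pi)$ lies in $\mathcal T$, and then (8) puts it in $L$. Thus $\partial\lambda_1(\pi)$ vanishes on $\ker\partial\theta(\pi)$, which contradicts the fact that $\partial\gamma(\pi)$ is onto.

**Part (ii), lower bounds.** Let $\pi\in\mathcal S$ and $(r,R)\in\mathcal K$. The linear map $(\tilde r,\tilde R)\mapsto R'\tilde r+\tilde R'r$ vanishes on $\mathcal T$. It therefore equals $N(\Pi'\tilde r+\tilde R'\rho)$ for some $p\times p$ matrix $N$.

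Taking $\tilde r=0$ and $\tilde R=yx'$ gives $(y'r)x=(y'\rho)Nx$ for all $x\in\mathbb R^p$ and $y\in\mathbb R^d$. Since $\rho\ne0$, there is a scalar $\kappa$ with $N=\kappa I$ and $r=\kappa\rho$. Taking $\tilde R=0$ then gives $R=\kappa\Pi$. So $\dim\mathcal K\le1$, and Lemma 2(b) gives

$$k\ge(p+1)d-p-1=(p+1)(d-1).$$

Next, suppose that $p=1$, $d\ge3$ and $k=2d-2$. Consider the connected manifold

$$\mathcal N=\{(\rho,u):\|u\|=1,\ u'\rho=0,\ \|\rho\|<\epsilon\},$$

which has dimension $2d-2$. On $\mathcal N$ we have $\theta=0$, and (5) reads

$$C(0,\eta(\rho,u))=-J(\rho,u)\,(u',\rho').$$

The scalar $J$ is continuous and nonzero, so it has constant sign. Up to that sign, dividing $C(0,\eta)$ by the length of its first block recovers $(u',\rho')$. Thus $\eta$ has a smooth left inverse on $\mathcal N$, and it embeds $\mathcal N$ as an open subset of $\mathbb R^{2d-2}$.

The image of $\{\rho=0\}$ is then an embedded $\mathbb S^{d-1}$ whose normal bundle is isomorphic to its normal bundle in $\mathcal N$, namely the tangent bundle of $\mathbb S^{d-1}$. By (T3) with $n=j=d-1\ge2$, this bundle is trivial. By (T2), $d\in\{4,8\}$.

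**Part (ii), upper bounds.** Let $\mathcal M$ be the manifold of pairs $(A,b)\in\mathbb R^{d\times p}\times\mathbb R^d$ such that $A$ has rank $p$, its first column has unit length, and $A'b=0$. For $(A,b)\in\mathcal M$, put

$$\psi=A'Z(Y-D'\theta)+DZ'b .$$

The true value is $(A,b)=c\,(\Pi,\bar m)$, where $\bar m=\rho-\Pi\theta_0$ and $1/c$ is the length of the first column of $\Pi$. There the mean of $\psi$ is zero, and its derivative in $\theta$ is $-c\,\Pi'\Pi$. Its derivative along $\mathcal M$ is

$$\dot A'\bar m+\Pi'\dot b=c^{-1}(\dot A'b+A'\dot b)=0,$$

because $A'b=0$ on $\mathcal M$. It remains to give $\mathcal M$ Euclidean coordinates.

Let $\mathcal V=\{F\in\mathbb R^{d\times p}:F'F=I\}$, $\mathcal E=\{(F,b):F\in\mathcal V,\ F'b=0\}$ and $q=p(p+1)/2$. The QR decomposition, with logarithms of the diagonal entries as coordinates, gives diffeomorphisms

$$\mathcal M\cong\mathcal E\times\mathbb R^{q-1},\qquad \mathcal V\times\mathbb R^q\cong\{d\times p\text{ matrices of rank }p\}.$$

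The map $(F,b,\tau)\mapsto(F,b+F\tau)$ gives $\mathcal E\times\mathbb R^p\cong\mathcal V\times\mathbb R^d$. There are three cases.

- If $p\ge2$, then $q-1\ge p$. Hence $\mathcal M\cong\mathcal V\times\mathbb R^q\times\mathbb R^{d-p-1}$, which is diffeomorphic to an open subset of $\mathbb R^{(p+1)(d-1)}$.
- If $p=1$, add one coordinate that has true value zero and does not enter $\psi$. Then $\mathcal M\times\mathbb R\cong\mathbb S^{d-1}\times\mathbb R^d$, which is diffeomorphic to an open subset of $\mathbb R^{2d-1}$.
- If $p=1$ and $d\in\{2,4,8\}$, write $b=\sum_j\xi_jK_jA$. Then $\mathcal M\cong\mathbb S^{d-1}\times\mathbb R^{d-1}$, which is diffeomorphic to an open subset of $\mathbb R^{2d-2}$. ∎

### A.6 Proof of Proposition 3

The upper bounds follow from Proposition 1 applied to the true residuals. For orthogonality to the first steps, let $\delta_\ell=\ell-\ell_0$, $\delta_r=r-r_0$ and $\delta_z=z-z_0$ be square integrable. The true residuals have conditional mean zero given $X$, so the mean of (4) at $\theta_0$ is

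$$-(a-a_0)'S(b-b_0)+\mathrm E_P\big[(a'\delta_z)(\delta_\ell-\theta_0\delta_r)+(b'\delta_z)(\delta_r-a'\delta_z)\big].$$

Every term is at least quadratic in the errors, which proves joint orthogonality.

For the lower bounds, consider laws under which $X$ is constant and $(Y,D,Z)$ has the same distribution as $-(Y,D,Z)$. The first steps vanish on these laws, so any construction reduces to one of the form in Definition 1. The affine family of Section A.2 consists of such laws. So does the family (7) built from the law $P^*$ given after Assumption 1, because that law is symmetric and $t$ is even. The proofs of the lower bounds in Theorems 1 and 2 use only these two families, and hence apply. ∎
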